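\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{braket}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bd}{{\bf d}}
\newcommand{\g}{\hat{g}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Normalized Nesterov Acceleration Diverges on\\ Almost Isotropic Convex Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalizing the gradient is a simple way to keep an optimizer moving on a flat landscape.
Its combination with Nesterov's accelerated gradient (NAG) method performs well in simulations of variational quantum algorithms, and each of the two ingredients has a convergence guarantee for convex functions.
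We ask whether the combination has one too.
For strongly convex quadratics it does: the normalized NAG is stable at every learning rate, and with a tuned learning rate it reduces the gradient norm at the optimal accelerated rate.
However, an arbitrarily small change of the Hessian can destroy this stability.
For every $\kappa>1$ we construct a real-analytic, strongly convex function of two variables, with condition number at most $\kappa$, on which the normalized NAG diverges for \textit{every sufficiently small} learning rate and from all but a prescribed small fraction of the initial points in the unit disc.
The distance to the minimum grows quadratically in the number of iterations, which is the fastest growth the update rule allows.
The cause is a net torque that normalization produces when the level curves are shaped like a ratchet.
\end{abstract}

\section{Introduction}

A variational quantum algorithm (VQA) minimizes the energy of a parameterized quantum circuit with a classical optimizer \cite{cerezo}.
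The gradient of this energy is often very small \cite{mcclean}, which makes it attractive to use only its direction.
The resulting normalized gradient descent (NGD) is well understood.
With a small enough learning rate it reaches any prescribed accuracy on convex functions, and on the wider class of strictly-locally-quasi-convex functions \cite{nesterov84,hazan}.

Suzuki, Yano, Raymond, and Yamamoto \cite{suzuki} brought NGD to VQAs and proved a guarantee for a variant that reuses past gradients.
They also tested the \textit{normalized NAG}, in which Nesterov's accelerated gradient (NAG) method \cite{nesterov83} is driven by normalized gradients.
It was among the fastest optimizers for their narrow gorge and LiH problems, but their theory does not cover it.
It is natural to ask whether it is safe at least in a convex basin, where both NGD and NAG are.

The results known to us do not decide this question.
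Cutkosky and Mehta \cite{cutkosky} normalize after forming the momentum, so their steps have a fixed length.
Richt\'arik and Mahran \cite{richtarik} obtain acceleration from gradient directions by a different method, based on subspace searches.
The cycles found in \cite{lessard,goujaud} concern unnormalized methods with constant momentum, and the error accumulation in \cite{devolder} is caused by an inexact oracle.
The closest result is due to Ochoa, Abdelgalil, and Poveda \cite{ochoa}.
They showed that the differential equation of NAG \cite{su} can be destabilized by adding a small non-conservative field to the gradient; such fields are known in mechanics as curl forces \cite{berry}.
In our problem nothing is added.
The force is exactly parallel to a gradient, so its torque cannot have a strict constant sign on any circle.

This paper answers the question in two parts.
First, the normalized NAG is stable and accelerated on quadratic landscapes.
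Second, it diverges on a function of two variables whose Hessian is everywhere as close to the identity as we wish.
One function serves for all small learning rates and for most initial points in the unit disc, and the divergence survives small errors in the gradient directions.
On the same function, a larger learning rate keeps the iterates bounded.
Thus lowering the learning rate, the usual cure for an unstable optimizer, is here what causes the instability.

Section~\ref{sec:prelim} defines the optimizers.
Section~\ref{sec:quad} treats quadratic landscapes.
Section~\ref{sec:div} proves the divergence and transfers it to a quantum circuit, and Section~\ref{sec:concl} gives the conclusion.

\section{Preliminaries}\label{sec:prelim}

\subsection{Normalized Gradient Descent}

For a differentiable function $f$, let $\g(\x)=\nabla f(\x)/\|\nabla f(\x)\|$, with $\g=0$ at critical points.
NGD with learning rate $\eta>0$ is the iteration $\x_{t+1}=\x_t-\eta\g(\x_t)$.
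We will compare normalized vectors through the elementary inequality
\begin{equation}\label{eq:unit}
\left\|\frac{{\bf u}}{\|{\bf u}\|}-\frac{\bv}{\|\bv\|}\right\|\le \frac{2\|{\bf u}-\bv\|}{\|{\bf u}\|}.
\end{equation}

\subsection{The Normalized NAG}

We take the NAG recursion and coefficients used in \cite{suzuki} and normalize the gradient in it:
\begin{equation}\label{eq:nag}
\begin{split}
\x_{t+1}&=\y_t-\eta\bd_t,\qquad \y_t=\x_t+\gamma_t(\x_t-\x_{t-1}),\\
\gamma_t&=\frac{\rho_{t-1}-1}{\rho_t},\qquad \rho_t=\frac{1+\sqrt{1+4\rho_{t-1}^2}}{2}.
\end{split}
\end{equation}
Here $\bd_t=\g(\y_t)$, $\x_{-1}=\x_0$, and $\rho_{-1}=0$, so that $\rho_0=1$.

\begin{definition}
Let $0\le\zeta\le1$. A \emph{$\zeta$-run} on $f$ is a sequence obeying Eq.~\eqref{eq:nag} with arbitrary vectors $\bd_t$ such that $\|\bd_t-\g(\y_t)\|\le\zeta$.
\end{definition}

The normalized NAG is a $\zeta$-run for every $\zeta$.
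Since $1/2\le\rho_t-\rho_{t-1}\le1$, we have $|\gamma_t|\le1$ for all $t$ and $\gamma_t\ge1/5$ for $t\ge2$.
In particular, on any function the normalized NAG satisfies
\begin{equation}\label{eq:max}
\|\x_t-\x_0\|\le \eta t(t+1)/2 .
\end{equation}

We use the standard three-sequence form of NAG. Put
\[
s_t=\eta\rho_{t-1}^2,\quad \Delta_t=\eta\rho_t,\quad \z_t=\x_t+(\rho_{t-1}-1)(\x_t-\x_{t-1}).
\]
The identity $\rho_t^2-\rho_t=\rho_{t-1}^2$ gives $s_{t+1}=s_t+\Delta_t$.
Also $\Delta_t^2=\eta s_{t+1}$, $\Delta_t\le\sqrt{\eta s_t}+\eta$, and $s_t\ge\eta(t+1)^2/4$ for $t\ge1$.
From $\z_t=\rho_t\y_t-(\rho_t-1)\x_t$ and $\z_{t+1}=\rho_t\x_{t+1}-(\rho_t-1)\x_t$ we obtain
\begin{equation}\label{eq:three}
\begin{split}
\z_{t+1}&=\z_t-\Delta_t\bd_t,\\
s_{t+1}\y_t&=s_t\x_t+\Delta_t\z_t,\\
s_{t+1}\x_{t+1}&=s_t\x_t+\Delta_t\z_{t+1}.
\end{split}
\end{equation}
Thus $s_t\x_t$ moves like a frictionless particle with velocity $\z_t$.
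It leaves the origin with velocity $\z_0=\x_0$ and feels the force $-\bd_t$.

\section{Stability on Quadratic Landscapes}\label{sec:quad}

In this section $f(\x)=\frac12\braket{\x,A\x}$ with $(L/\kappa)I\preceq A\preceq LI$, in any dimension.
Write $\|\x\|_A^2=\braket{\x,A\x}$ and $F(\x)=\|A\x\|=\|\nabla f(\x)\|$.
Then
\begin{equation}\label{eq:sub}
\braket{\g(\y),A\y}=F(\y),\qquad \braket{\g(\y),A\x}\le F(\x).
\end{equation}
That is, $\g$ is a subgradient of the convex function $F$ in the inner product defined by $A$, so the particle has a potential energy.
An equivalent change of variables was used for NGD by Arora, Li, and Panigrahi \cite{arora}.

\begin{lemma}\label{lem:D}
Let $\g=\g(\y)$ and $D(\y)=F(\y-\eta\g)-F(\y)+\frac{\eta}{2}\|\g\|_A^2$.
Then $D(\y)\le\frac32\eta L$, and for $\y\ne0$,
\[
D(\y)\le-\frac{\eta}{2}\|\g\|_A^2\left(1-\frac{\eta L}{F(\y)}\right).
\]
Moreover, $F(\y)\le\eta L$ implies $F(\y-\eta\g)\le\eta L$.
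\end{lemma}
\begin{proof}
Put $G=F(\y)$. The first and last claims follow from $A(\y-\eta\g)=(GI-\eta A)\g$.
Since $A^2\preceq LA$, the same identity gives
$F(\y-\eta\g)^2\le G^2-\eta\|\g\|_A^2(2G-\eta L)$.
Now use $\sqrt{G^2-u}\le G-u/(2G)$.
\end{proof}

\subsection{Accelerated rate}

\begin{theorem}\label{thm:rate}
For every $\eta>0$ and $T\ge1$, the normalized NAG satisfies
\[
\min_{t\le T}\|\nabla f(\x_t)\|\le\max\left\{\eta L,\ \frac{4f(\x_0)}{\eta(T+1)^2}\right\}.
\]
\end{theorem}
\begin{proof}
If $F(\y_t)\le\eta L$ for some $t<T$, Lemma~\ref{lem:D} gives $F(\x_{t+1})\le\eta L$.
Otherwise $D(\y_t)\le0$ for all $t<T$.
By Eqs.~\eqref{eq:three} and \eqref{eq:sub},
\begin{align*}
&\tfrac12\|\z_{t+1}\|_A^2-\tfrac12\|\z_t\|_A^2\\
&\quad\le s_tF(\x_t)-s_{t+1}F(\y_t)+\tfrac{\eta}{2}s_{t+1}\|\g(\y_t)\|_A^2 .
\end{align*}
Hence $V_t=s_tF(\x_t)+\frac12\|\z_t\|_A^2$ obeys $V_{t+1}-V_t\le s_{t+1}D(\y_t)\le0$, and $s_TF(\x_T)\le V_0=f(\x_0)$.
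\end{proof}

Balancing the two terms gives $2\sqrt{Lf(\x_0)}/(T+1)$.
Up to a constant, this is optimal for deterministic first-order methods on high-dimensional convex quadratics, even if they see the full gradient \cite{carmon}.

\subsection{Long-time stability}

Theorem~\ref{thm:rate} concerns the best iterate. The next result controls all late iterates and allows errors.

\begin{theorem}\label{thm:stable}
There are $c,C>0$ depending only on $\kappa$ such that every $\zeta$-run with
$\zeta\le c\,(1+\|\x_0\|/\eta)^{-1/2}$ satisfies $\limsup_{t\to\infty}\|\x_t\|\le C\eta$.
\end{theorem}
\begin{proof}
By scaling, assume $\eta=L=1$.
Let $\bv_t=\x_t-\x_{t-1}$ and $W_t=F(\x_t)+\frac12\|\bv_t\|_A^2$.
We have $\bv_{t+1}=\gamma_t\bv_t-\bd_t$ and $\gamma_t\bv_t=\y_t-\x_t$.
If $\bd_t=\g(\y_t)$, expanding the square and using Eq.~\eqref{eq:sub} gives $W_{t+1}\le W_t+D(\y_t)$.
An error of norm $\zeta$ in $\bd_t$ adds at most $\zeta(3+\sqrt{2W_t})$.
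Suppose for now that this amount is at most $1/(8\kappa)$.

Call step $t$ \emph{close} if $F(\y_t)<2$.
By Lemma~\ref{lem:D}, a close step raises $W$ by at most $2$, and any other step lowers it by at least $1/(8\kappa)$.
Consider a block of $m=\lceil16\kappa\rceil+2$ steps starting at $t\ge1$.
If it has at most one close step, $W$ falls by at least $1/(8\kappa)$ over the block.
If it has close steps $i<j$, then $\x_{i+1}$ and $\x_{j+1}$ have norm at most $2\kappa+2$.
Summing the recursion for $\bv$ gives
\[
\x_{j+1}-\x_{i+1}=\Gamma\bv_{i+1}+{\bf e},
\]
with $\Gamma\ge\gamma_{i+1}\ge1/5$ and $\|{\bf e}\|\le2m^2$.
So $\|\bv_{i+1}\|$, and hence $W_{i+1}$, is bounded in terms of $\kappa$.
In both cases, for some $C_0=C_0(\kappa)$,
\begin{equation}\label{eq:block}
W_{t+m}\le\max\{W_t-1/(8\kappa),\,C_0\}.
\end{equation}

Put $\overline W=\|\x_0\|+C_0+2m+2$, and choose $c$ so that $\zeta(3+\sqrt{2\overline W})\le1/(8\kappa)$.
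Since $W_0\le\|\x_0\|$, induction over consecutive blocks shows that $W_t\le\overline W$ for all $t$, which justifies the supposition.
Eq.~\eqref{eq:block} then gives $\limsup W_t\le C_0$, and $\|\x_t\|\le\kappa W_t$.
\end{proof}

Note that Theorem~\ref{thm:stable} has two consequences beyond quadratics.
In one dimension, every differentiable convex function with a unique minimum has the same $\g$ as a parabola, so the normalized NAG is always stable.
In any dimension, suppose that $I\preceq\nabla^2f\preceq(1+\epsilon)I$ and $\nabla f(0)=0$.
By Eq.~\eqref{eq:unit}, the normalized NAG on $f$ is a $2\epsilon$-run on $\frac12\|\x\|^2$ when $\epsilon\le1/2$.
Hence, for $\|\x_0\|\le1$ and an absolute constant $C$,
\begin{equation}\label{eq:large}
C\epsilon^2\le\eta\le1\quad\Longrightarrow\quad\limsup_{t\to\infty}\|\x_t\|\le C\eta .
\end{equation}
We now show that a lower bound on $\eta$ is really needed here.

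\section{Divergence on Almost Isotropic Landscapes}\label{sec:div}

We cut fine asymmetric teeth into the level circles of $\frac12\|\x\|^2$.
The tangential component of the gradient has mean zero on each circle.
Normalization weakens the short steep side of a tooth more than the long gentle side, and a small net torque remains.

Coarse teeth in the outer region give the particle some angular momentum.
Much finer teeth in the inner region then spin it up, until it circulates well enough to be driven by the coarse teeth too.
The idea of creating angular momentum in an outer non-radial region appears in the work of Ryu \cite{ryu}, where the ordinary NAG flow converges along a path of infinite length.
Our treatment of the teeth is an instance of classical high-frequency averaging \cite{sanders}, and we prove the estimates that we need.

\subsection{The ratchet landscape}

Fix $\delta\in(0,1)$, and put $B=4/\sqrt\delta$ and $T_0=10B^2$.
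Choose an integer $N\ge3$ with $N\sin^2(\delta/2)\ge2$, and let $\psi$ be the Fej\'er kernel minus one:
\[
\psi(\theta)=2\sum_{m=1}^{N-1}\Big(1-\frac mN\Big)\cos m\theta=\frac{\sin^2(N\theta/2)}{N\sin^2(\theta/2)}-1 .
\]
Then $\psi(\theta)\le-1/2$ when $\operatorname{dist}(\theta,2\pi\mathbb Z)\ge\delta$.
Let $\Psi$ be the odd primitive of $\psi$.

The construction has two integer parameters, $p$ and $q\ge2p$.
We always take $p$ large in terms of $\delta$.
Until Section~\ref{sec:disc}, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\delta$, and \emph{not} on $p$ or $q$.

Put $k_j=2^j$, $K=k_q$, and $r_j=1+1/j$.
Let $\chi_p,\dots,\chi_q\ge0$ be a smooth partition of unity on $(0,\infty)$, with $\chi_p=1$ on $[r_p,\infty)$ and $\chi_q=1$ on $(0,r_q]$.
On $[r_{j+1},r_j]$, where $p\le j<q$, let $\chi_j=1-\chi_{j+1}$ be a rescaled copy of one fixed smooth step, so that its $i$th derivative is $O_i(j^{2i})$.
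In polar coordinates $(r,\phi)$, define
\begin{equation}\label{eq:f0}
f_0=\frac{r^2}{2}+r^2h,\qquad h=\sum_{j=p}^{q}\chi_j(r)\,k_j^{-9/4}\,\Psi(k_j\phi).
\end{equation}
The \emph{local frequency} $k=k(r)$ equals $k_j$ on $(r_{j+1},r_j]$ for $p\le j<q$, equals $k_p$ for $r>r_p$, and equals $K$ for $r\le r_q$.
It is nonincreasing, and $h(r,\cdot)$ has period $2\pi/k(r)$.

A bar denotes the mean over $\phi$, and $\cD=r\partial_r$.

\begin{definition}
A smooth function $u(r,\phi)$ is an \emph{oscillation of order $\mu$} if each $u(r,\cdot)$ has mean zero and period $2\pi/k(r)$, and
$|\cD^iu|\le C_ik^{-\mu}(\log k)^{C_i}$ for all $i\ge0$, with $C_i$ independent of $p$ and $q$.
\end{definition}

If $u$ has order $\mu$, then so does $\cD u$.
Its mean-zero primitive in $\phi$, denoted $\cI u$, has order $\mu+1$, because $\cI$ commutes with $\cD$ and integrates over at most one period.

Let $\g_r,\g_\phi$ be the radial and tangential components of the normalized gradient $\g$ of $f_0$, and put $\tau(r)=-\overline{\g_\phi}$.

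\begin{lemma}\label{lem:ratchet}
The following hold for $r>0$.
\begin{enumerate}
\item $\|\nabla^2f_0-I\|\le Ck_p^{-1/4}$.
\item $\g_\phi=O(k^{-5/4})$ and $\g_r=1+O(k^{-5/2})$. The functions $u_\phi=\g_\phi+\tau$ and $u_r=\g_r-\overline{\g_r}$ are oscillations of orders $5/4$ and $5/2$.
\item $ck^{-15/4}\le\tau\le Ck^{-15/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the polar frame, the entries of $\nabla^2(r^2h)$ are fixed linear combinations of $\cD^i\partial_\phi^lh$ with $i+l\le2$.
Each is $O(k^{-1/4})$, which proves the first claim.

The polar components of $\nabla f_0$ are $r(1+b,a)$, where $a=\partial_\phi h=O(k^{-5/4})$ and $b=2h+\cD h$ have orders $5/4$ and $9/4$.
Now $\g_\phi/a$ and $(\g_r-1)/a^2$ are smooth functions of $(a,b)$ near zero, which gives the second claim.
Taylor expansion also gives
\[
\g_\phi=\frac{a}{\sqrt{(1+b)^2+a^2}}=a-ab-\frac{a^3}{2}+O(k^{-5}).
\]
We have $\overline a=0$, and $\overline{ab}=0$ because $a$ is even and $b$ is odd in $\phi$.
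Thus $\tau=\frac12\overline{a^3}+O(k^{-5})$.
All Fourier coefficients of $\psi$ are nonnegative, so
\[
\overline{a^3}\ge\overline{\psi^3}\sum_j\chi_j^3k_j^{-15/4}.
\]
Here $\overline{\psi^3}>0$, since the frequencies $1$ and $2$ both occur in $\psi$.
At each radius some $\chi_j$ with $k_j\le2k$ is at least $1/2$, and the third claim follows.
\end{proof}

\subsection{Initial angular momentum}

We first study the continuous version of Eq.~\eqref{eq:three}, leaving room for the discretization error.
The initial points are taken from
\[
\Omega=\{(r,\phi):\ 2\le r\le B,\ \operatorname{dist}(k_p\phi,2\pi\mathbb Z)\ge2\delta\}.
\]
This set fills a fraction $(1-\delta/4)(1-2\delta/\pi)\ge1-\delta$ of the disc of radius $B$.

\begin{definition}
A \emph{trajectory} is a plane curve $Y$ with Lipschitz derivative, defined on an interval starting at $0$, such that $Y(0)=0$, $Y'(0)=\x_0\in\Omega$, and
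\[
\|Y''(s)+\g(Y(s)/s)\|\le K^{-4}\quad\text{for almost all } s.
\]
\end{definition}

Statements about a trajectory refer to times in its interval, and statements about derivatives hold almost everywhere.
Put $\x(s)=Y(s)/s$ and $\x(0)=\x_0$.
Since $\|Y''\|\le2$ and $(sY'-Y)'=sY''$, the curve $\x(s)$ is $1$-Lipschitz.

Let $(R,\phi)$ be the polar coordinates of $Y$, let $r=R/s$, and let $m_r,m_\phi$ be the polar components of $-Y''$.
With $U(r)=\int_0^r\overline{\g_r}$, define the angular momentum, the energy, and their scale-free ratio by
\[
J=\det(Y,Y'),\quad E=\tfrac12\|Y'\|^2+sU(r),\quad \ell=J/E^{3/2}.
\]
Where $R>0$, we have $\phi'=J/R^2$ and
\begin{equation}\label{eq:polar}
J'=-Rm_\phi,\qquad R''=J^2/R^3-m_r .
\end{equation}
Because $r/2\le U(r)\le r$,
\begin{equation}\label{eq:basic}
R\le2E,\qquad \|Y'\|\le\sqrt{2E},\qquad |J|\le R\sqrt{2E}.
\end{equation}
Also $\sqrt E\le Cs$ for $s\ge1$, since $\|Y''\|\le2$.

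\begin{lemma}\label{lem:launch}
There is $\ell_0>0$, depending on $\delta$ and $p$ but not on $q$, such that every trajectory has $r\ge\ell_0$ on $[0,T_0]$, $\ell(T_0)\ge\ell_0$, and $1/2\le E(T_0)\le B^2$.
\end{lemma}
\begin{proof}
We work on $[0,T_0]$ and put $\alpha=k_p^{-5/4}$.
Where $Y\ne0$ we have $Y''=-Y/R+O(\alpha)$, while $Y'=0$ at almost every time with $Y=0$. Therefore
\[
\tfrac12\|Y'\|^2+R=\tfrac12\|\x_0\|^2+O(\alpha),\qquad J=O(\alpha).
\]
This gives the bounds on $E$, and shows that $\|Y'\|\ge1$ whenever $R\le1$.
On an interval of length $1/4$ containing such a time, the component of $Y'$ in a fixed direction is at least $1/2$.
So the total time with $R\le u$ is at most $Cu$, for every $u\le1$.

Let $w$ be the component of $Y$ orthogonal to $\x_0$. Then $w(0)=w'(0)=0$ and $|w''|\le P|w|+Q$, where
\[
P=1/\max\{R,\alpha\},\qquad Q=C\alpha+2\cdot{\bf 1}_{\{R\le\alpha\}} .
\]
With $\Lambda=\sqrt{\log(1/\alpha)}$, the time estimate above gives $\int P\le C\Lambda^2$ and $\int Q\le C\alpha$.
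The function $V=\Lambda|w|+|w'|$ obeys $V'\le(\Lambda+P/\Lambda)V+Q$.
By Gr\"onwall's inequality,
\[
|w'|\le C\alpha e^{C\Lambda}=o(1/k_p)\qquad(p\to\infty).
\]
When $r\ge1$ we have $|w|/R\le\sup|w'|$.
As $k_p$ is even, $k_p\phi$ is then within $\delta$ of its initial value modulo $2\pi$.
Consequently $\g_\phi\le-\alpha/4$ at all times with $r\ge r_p$.

We now integrate $J'=-R\g_\phi+O(K^{-4})$.
The times with $r\ge r_p$ contribute positively to the first term.
They include $[0,1/2]$, where $r\ge3/2$, and this interval contributes at least $c\alpha$.
The times with $r\le1$ contribute $O(K^{-5/4})=O(\alpha^2)$.
At the remaining times, $R\ge1/2$ and $0\le R-s\le T_0/p$.
Within a fixed distance of any such time, $R\ge1/4$, and so $(R-s)''\le-1/2$ by Eq.~\eqref{eq:polar}.
These times therefore have measure $O(p^{-1/2})$ and contribute $O(\alpha p^{-1/2})$.

It follows that $J\ge c\alpha$ on $[1/2,T_0]$.
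Since $R\ge J/\|Y'\|$, a small multiple of $\alpha$ serves as $\ell_0$.
\end{proof}

\subsection{Averaging over the teeth}

The oscillating force, of size $k^{-5/4}$, is much larger than its mean $\tau$.
The next lemma shows that only the mean has a lasting effect once the particle circulates.

\begin{lemma}\label{lem:avg}
There are smooth functions $\Theta_1,\Theta_3$ of $(s,Y,Y')$, defined for $J>0$, and for each $\lambda>0$ a number $k^*(\lambda)$ independent of $p$ and $q$, with the following property.
Put $\tilde E=E+\Theta_1$ and $\tilde J=(J^2+2\Theta_3)^{1/2}$.
At times $s\ge T_0$ at which
\[
\ell\ge\lambda,\qquad k\ge k^*(\lambda),\qquad\text{and}\quad(r\le1\ \text{or}\ s\ge K^3),
\]
each of the four ratios
\begin{equation}\label{eq:ratios}
\frac{\tilde J}{J},\qquad\frac{\tilde E}{E},\qquad
\frac{(\log\tilde J)'}{\tau R/J},\qquad\frac{(\log\tilde E)'}{\tau J/(RE)}
\end{equation}
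lies in $[0.9,1.1]$.
\end{lemma}
\begin{proof}
In this proof the constants may also depend on $\lambda$.
As $J>0$, we can use $\phi$ as the independent variable. A dot denotes $d/d\phi=(R^2/J)\,d/ds$.
The quantities
\[
\omega=RR'/J,\qquad \beta=R^3/J^2,\qquad \nu=R^2/(sJ)
\]
are bounded, by Eq.~\eqref{eq:basic} and $\sqrt E\le Cs$.
We have $\dot R=\omega R$ and $\dot r=(\omega-\nu)r$, and Eq.~\eqref{eq:polar} gives
\begin{equation}\label{eq:closed}
\begin{split}
\dot\omega&=1+\omega^2-\beta m_r+\omega\beta m_\phi,\\
\dot\beta&=\beta(3\omega+2\beta m_\phi),\\
\dot\nu&=\nu(2\omega-\nu+\beta m_\phi).
\end{split}
\end{equation}
Differentiating $J^2/2$ and $E$ gives
\begin{align}
J\dot J&=R^3\big(\tau-u_\phi+O(k^{-4})\big),\label{eq:Jdot}\\
\dot E&=R\big(\tau-u_\phi-\omega u_r+O(k^{-4})\big)+\frac{R^2}{J}(U-rU').\label{eq:Edot}
\end{align}
We first absorb the last term. We have $U-rU'=\int_0^r(U'(v)-U'(r))\,dv$, and $U'$ is constant on $(0,1]$ and on $[2,\infty)$.
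So this integral vanishes for $r\le1$, and it is always $O(k^{-5/2})$ because $k$ is nonincreasing.
If $r>1$, then $E\ge s/2\ge K^3/2$, whence $R/J=O(K^{-3/2})$.
In either case the last term of Eq.~\eqref{eq:Edot} is $O(Rk^{-4})$.

For $i\in\{1,3\}$, call $wu$ a \emph{term of order $\mu$} if $u$ is an oscillation of order $\mu$ and $w$ is $R^i$ times a polynomial in $\omega,\beta,\nu$.
Along the trajectory,
\begin{equation}\label{eq:parts}
wu=\frac{d}{d\phi}(w\,\cI u)-\dot w\,\cI u-w(\omega-\nu)\,\cD\cI u .
\end{equation}
We compute $\dot w$ from Eq.~\eqref{eq:closed}.
Replacing $(m_r,m_\phi)$ by $(1,0)$ there changes $\dot w$ by $O(R^ik^{-5/4})$, and does not change it at all if $w=R^i$.
Thus Eq.~\eqref{eq:parts} expresses a term of order $\mu$ as a total derivative, plus terms of order $\mu+1$, plus an error.
The error is zero if $w=R^i$, and otherwise it is $O(R^ik^{-\mu-9/4})$ up to a power of $\log k$.

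One application turns $R^iu_\phi$ into a derivative and terms of order $9/4$, with no error.
The term $R\omega u_r$ also has order $9/4$.
Two further applications leave terms of order $17/4$, and errors $O(R^ik^{-9/2})$ up to logarithms.
All of these are $O(R^ik^{-4})$.

Let $\Theta_i$ be the signed sum of the expressions $w\,\cI u$ whose derivatives were split off.
Its formula does not involve $\lambda$, and $\Theta_i=O(R^ik^{-2})$.
Eqs.~\eqref{eq:Jdot} and \eqref{eq:Edot} become
\[
\frac{d}{d\phi}\frac{\tilde J^2}{2}=R^3\big(\tau+O(k^{-4})\big),\quad
\frac{d\tilde E}{d\phi}=R\big(\tau+O(k^{-4})\big).
\]
Since $\tau\ge ck^{-15/4}$, each ratio in Eq.~\eqref{eq:ratios} is $1+O(k^{-1/4})$.
\end{proof}

\subsection{Spin-up and escape}

Call an interval in $[T_0,\infty)$ \emph{regular} if $J>0$ on it and the ratios in Eq.~\eqref{eq:ratios} lie in $[0.9,1.1]$.
Put $\tilde\ell=\tilde J/\tilde E^{3/2}$.
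On a regular interval $3/4\le\tilde\ell/\ell\le4/3$, and Eq.~\eqref{eq:basic} gives
\begin{gather}
\ell\tau/5\le\big(\tilde E^{1/2}\big)'\le\tau,\label{eq:grow}\\
\tilde\ell\,'\ge\frac{\tau}{\sqrt E}\left(\frac{R}{2E}-3\tilde\ell\right).\label{eq:ell}
\end{gather}
The energy therefore grows quadratically, provided that $\ell$ stays away from zero.

\begin{lemma}\label{lem:window}
There is $\ell_1>0$, depending only on $\delta$, such that the following hold on every regular interval $[S_1,S_2]$.
\begin{enumerate}
\item $\tilde\ell(S_2)\ge\frac12\min\{\tilde\ell(S_1),\ell_1\}$.
\item If $\tilde\ell\le\ell_1$ and $r\le1$ throughout, then $E(S_2)\le CE(S_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is trivial if $\tilde\ell(S_2)\ge\ell_1$.
Otherwise we move $S_1$ to the last time with $\tilde\ell=\ell_1$, if there is one.
So in both claims we may assume $\tilde\ell\le\ell_1$ throughout.

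Cut the interval into consecutive windows $[\sigma,\sigma+\sqrt{E_0}]$, where $E_0=E(\sigma)$. The last one may be incomplete.
Since $\tau$ is uniformly small, Eq.~\eqref{eq:grow} gives $E_0/2\le E\le2E_0$ on each window.

On a complete window, $R>E_0/8$ at some time.
Otherwise we would have
\[
(R^2)''=2\|Y'\|^2+2\braket{Y,Y''}\ge4E-8R\ge E_0
\]
on an interval of length $\sqrt{E_0}$, which forces $R^2\ge E_0^2/8$ at an endpoint.
As $|R'|\le2\sqrt{E_0}$, there is a subinterval $\mathcal W$ of length $\sqrt{E_0}/32$ on which $R\ge E_0/16$.
Let $\tau_*$ be the minimum of $\tau$ on $\mathcal W$.
If $\ell_1\le1/400$, Eq.~\eqref{eq:ell} shows that $\tilde\ell$ gains at least $c\tau_*$ on $\mathcal W$.

The bracket in Eq.~\eqref{eq:ell} is at least $-3\ell_1$, and it is negative only when $R\le12\ell_1E_0$.
The time $s$ varies by a bounded factor in the window, since $\sqrt{E_0}\le C\sigma$.
For small $\ell_1$, the radius $r=R/s$ at these times is therefore smaller than at any time in $\mathcal W$.
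As $k$ is nonincreasing, Lemma~\ref{lem:ratchet} gives $\tau\le C\tau_*$ there, and the total loss is at most $C\ell_1\tau_*$.
We fix $\ell_1$ so that the loss is at most half of the gain.
Then each complete window raises $\tilde\ell$ by at least $cK^{-15/4}$.

On the last window, $(\log\tilde\ell)'\ge-3\tau/\sqrt E$ allows a loss of at most a factor $2$. This proves the first claim.
For the second, note that there are at most $CK^{15/4}$ windows.
When $r\le1$, Eq.~\eqref{eq:grow} shows that each of them multiplies $\tilde E$ by at most $1+CK^{-15/4}$.
\end{proof}

\begin{lemma}\label{lem:escape}
If $p$ is large, and $q$ is large in terms of $p$, there is $c_0\in(0,1]$, depending on $\delta,p,q$, such that every trajectory satisfies $\|\x(s)\|\ge c_0(1+s)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:launch} covers $s\le T_0$.
Take $p$ with $k_p\ge k^*(\ell_1/4)$.
This fixes $\ell_0$, which we may assume to be at most $\ell_1$.
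Then take $q$ with $K\ge k^*(\ell_0/4)$.
Call $s\ge T_0$ \emph{safe} if one of the following holds:
\begin{itemize}
\item[(a)] $\ell>\ell_0/4$ and $r<1$;
\item[(b)] $\ell>\ell_1/4$ and $s>K^3$.
\end{itemize}
The time $T_0$ is safe, because $r\le2E/s\le1/5$ there.

Suppose that there is a first unsafe time $S$.
By continuity and Lemma~\ref{lem:avg}, $[T_0,S]$ is regular.
Lemma~\ref{lem:window} gives $\ell(S)\ge\frac34\cdot\frac12\cdot\frac34\,\ell_0>\ell_0/4$.
Since (a) fails at $S$, there is a first time $S'\in[T_0,S]$ with $r=1$.
We have $k=K$ on $[T_0,S']$, and $E(S')\ge S'/2\ge5B^2$.

If $S'\le K^3$, then $\tilde E^{1/2}$ grows by at most $CK^{-3/4}$ on $[T_0,S']$, by Eq.~\eqref{eq:grow}.
For large $q$ this gives $E(S')\le2B^2$, which is impossible.
So $S'>K^3$ and $E(S')>K^3/2$.
For large $q$, the second claim of Lemma~\ref{lem:window} shows that $\tilde\ell>\ell_1$ somewhere in $[T_0,S']$.
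The first claim then gives $\ell(S)\ge\frac38\ell_1$.
Thus (b) holds at $S$, a contradiction.

All times $s\ge T_0$ are therefore safe, and Eq.~\eqref{eq:grow} gives $(\tilde E^{1/2})'\ge c\ell_0K^{-15/4}$.
Hence $E\ge c'(1+s)^2$ for some $c'>0$ depending only on $\delta,p,q$.
Finally, $s\|\x(s)\|=R\ge\ell E/\sqrt2$ by Eq.~\eqref{eq:basic}.
\end{proof}

\subsection{Divergence of the iterates}\label{sec:disc}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\kappa>1$ and $\delta\in(0,1)$.
There are an even real-analytic function $f:\mathbb R^2\to\mathbb R$ with
\[
I\preceq\nabla^2f(\x)\preceq\kappa I\qquad\text{for all }\x,
\]
a set $\Omega_1$ filling at least a fraction $1-\delta$ of the unit disc, and constants $c_1,\eta_0,\zeta>0$ with the following property.
For every $\eta\in(0,\eta_0]$ and every $\x_0\in\Omega_1$, the normalized NAG satisfies
\[
\|\x_t-\x^*\|\ge c_1(1+\eta t^2)\qquad\text{for all } t\ge0,
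\]
where $\x^*=0$ is the minimum of $f$. The same holds for every $\zeta$-run.
\end{theorem}
\begin{proof}
Choose $\epsilon\in(0,1/2]$ with $(1+\epsilon)/(1-\epsilon)\le\kappa$.
Take $p,q$ as in Lemma~\ref{lem:escape}, with $p$ so large that $\|\nabla^2f_0-I\|\le\epsilon$ off the origin.
The function $f_0$ is even and has a Lipschitz gradient, and we keep writing $\g$ for its normalized gradient.
By Eq.~\eqref{eq:unit},
\begin{equation}\label{eq:lip}
\|\g(\x)-\g(\y)\|\le8\|\x-\y\|/\|\x\|.
\end{equation}

Let $f_1$ be the convolution of $f_0$ with a narrow centered Gaussian.
It is even and real-analytic, and it obeys the same Hessian bound.
Its gradient tends uniformly to $\nabla f_0$ as the width tends to zero.
Put $\zeta=K^{-4}/4$, and choose the width so that every $\zeta$-run on $f_1$ has
\begin{equation}\label{eq:near}
\|\bd_t-\g(\y_t)\|\le K^{-4}/2\quad\text{whenever }\|\y_t\|\ge c_0/4 .
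\end{equation}

Consider such a run with $\x_0\in\Omega$ and $\eta\le1$.
Define $Y$ by $Y(0)=0$, $Y'(0)=\x_0$, and $Y''=-\bd_t$ on $(s_t,s_{t+1})$.
As $\|\bd_t\|\le2$, the curve $\x(s)=Y(s)/s$ is again $1$-Lipschitz.
By Eq.~\eqref{eq:three}, $Y'(s_t)=\z_t$ and
\[
Y(s_{t+1})-s_{t+1}\x_{t+1}=\frac12\sum_{i\le t}\Delta_i^2\bd_i .
\]
The right-hand side has norm at most $\Delta_ts_{t+1}$.
Hence, for $s\in[s_t,s_{t+1}]$,
\begin{equation}\label{eq:track}
\|\x(s)-\x_{t+1}\|,\ \|\x(s)-\y_t\|\le4\Delta_t\le8\sqrt\eta\,(1+s).
\end{equation}

Suppose that there is a first time $S$ with $\|\x(S)\|=c_0(1+S)/2$.
Before $S$, Eq.~\eqref{eq:track} gives $\|\x(s)-\y_t\|\le16\sqrt\eta\,\|\x(s)\|/c_0$.
If $\sqrt\eta\le c_0K^{-4}/256$, it follows that $\|\y_t\|\ge c_0/4$.
Eqs.~\eqref{eq:lip} and \eqref{eq:near} then show that $Y$ is a trajectory on $[0,S]$, which contradicts Lemma~\ref{lem:escape}.
So there is no such $S$, and $Y$ is a trajectory on $[0,\infty)$.
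Lemma~\ref{lem:escape} and Eq.~\eqref{eq:track} give
\[
\|\x_t\|\ge\tfrac{c_0}{2}(1+s_t)\ge\tfrac{c_0}{8}(1+\eta t^2).
\]

Finally, set $f(\x)=f_1(B\x)/((1-\epsilon)B^2)$ and $\Omega_1=\Omega/B$.
Multiplying a run on $f$ by $B$ gives a run on $f_1$ with learning rate $B\eta$, and the theorem follows.
\end{proof}

Note that the theorem is sharp in three respects.
The growth $\eta t^2$ is maximal by Eq.~\eqref{eq:max}.
By Theorem~\ref{thm:stable}, the conclusion fails for $\kappa=1$, and it fails in dimension one.
In dimensions above two, adding $\frac12\|\cdot\|^2$ in the extra variables gives divergence from the same planar set of initial points.

\subsection{A variational quantum landscape}

Because Theorem~\ref{thm:main} tolerates errors, it carries over to the energy $\braket{\Phi(\theta)|H|\Phi(\theta)}$ of a circuit.

\begin{corollary}
Let $\kappa>1$ and $\delta,\varrho\in(0,1)$.
There are a two-parameter circuit and a Hamiltonian $H$ whose energy is strongly convex on the unit disc, with condition number at most $\kappa$ and minimum over the disc at $0$, such that the following holds.
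For every sufficiently small $\eta$, and for all but a fraction $\delta$ of the initial points within distance $\varrho$ of $0$, some point $\y_t$ of the normalized NAG lies outside the unit disc.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $(1+\kappa)/2$ in place of $\kappa$, and replace $f$ by $\varrho^2f(\cdot/\varrho)$.
Extend its restriction to the unit disc to a smooth even function of period $2\pi$ in each variable.
Approximate this function in $C^2$ by a real even trigonometric polynomial $P$.
Both gradients vanish at $0$.
For a close enough approximation, $P$ has the required convexity, and by Eq.~\eqref{eq:unit} the two normalized gradients differ by at most $\zeta$ on the disc.
A run on $P$ with all $\y_t$ in the disc would then be a bounded $\zeta$-run on $f$, contrary to the theorem.

To realize $P$, take a power of two $M$ larger than its degree, and let
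\[
\ket{\Phi(\theta)}=\frac1M\sum_{j,l=0}^{M-1}e^{i(j\theta_1+l\theta_2)}\ket{j,l}.
\]
This state is prepared by Hadamard and phase gates.
Every monomial of $P$ is the expectation of a multiple of some $\ket{j,l}\bra{j',l'}$.
Take $H$ to be the Hermitian part of their sum.
\end{proof}

\section{Conclusion}\label{sec:concl}

The normalized NAG is stable and accelerated on quadratic landscapes, because there the normalized gradient is itself a gradient in a suitable inner product.
An arbitrarily small change of the Hessian can give the normalized field a net torque.
The method can then leave the minimum at the fastest possible rate, on a function for which both NGD and NAG succeed.

The constants $c_1$ and $\eta_0$ in our construction are extremely small, and the iterates come close to the minimum before they escape.
The result therefore does not conflict with the simulations in \cite{suzuki}; indeed Eq.~\eqref{eq:large} guarantees stability on almost isotropic landscapes at moderate learning rates.
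What it rules out is a guarantee of the kind known for NGD, in which any accuracy is reached by taking the learning rate small enough.
We have not determined the largest learning rate at which divergence can occur for a given $\kappa$, nor whether escape occurs for circuits with only a few gates.

\end{document}
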